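\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{Problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Rmax}{\mathbb{R}_{\max}}
\newcommand{\vct}[1]{\boldsymbol{#1}}
\newcommand{\mtr}[1]{\boldsymbol{#1}}
\newcommand{\fin}{\hfill$\diamond$}

\begin{document}
\title{The Price of Unknown Structure in\\ Sparse Max-Plus System Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many noiseless, adaptively chosen experiments are needed to identify an $n\times n$ max-plus system exactly. The finite entries of the system matrix are nonnegative, there are at most $k$ of them in each row and column, and $n\ge k^2$. If their positions are known, $O(k\log k)$ experiments suffice for every $n$. We prove that if the positions are unknown and $n$ is large enough in terms of $k$, then every method, even a randomized one, needs $\Omega(k^2/\log k)$ experiments. We also show that $O(k^2\log k)$ experiments always suffice. Thus, unknown structure has a nearly quadratic price, although a single unknown row can be found with $O(k)$ experiments. More generally, we determine the optimal number of experiments for all $n\ge k^2$, up to factors polylogarithmic in $k$ alone. It is $k\min\{k,\log n\}$ for deterministic methods and $k\min\{k,\log\log n\}$ for randomized ones. This settles, up to those factors, how far the structure-seeking identification scheme of Tsiamis and Maragos can be improved on this class of systems.
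\end{abstract}

\section{Introduction}\label{sec:intro}
Max-plus linear systems model processes in which a task ends when the last of its parts is ready \citep{CG79,BCOQ92}. A basic example is the multi-machine production process \citep{But10}. Machine $j$ starts at time $u_j$ and needs time $G_{ij}\ge 0$ for its part of product $i$, so the product is finished at time $y_i=\max_j(G_{ij}+u_j)$. When product $i$ makes no use of machine $j$, one sets $G_{ij}=-\infty$. The positions of the finite entries of $\mtr G$ form the structure, or pattern, of the system.

\citet{TM19} developed a theory of sparsity for max-plus equations and applied it to \emph{structure-seeking system identification}, the task of recovering $\mtr G$ from input-output pairs when its pattern is unknown. They gave a sufficient condition for recovery, observed that it can be met with $n$ inputs forming a matrix with a dominant diagonal, and raised the question of relaxing the condition. Here we ask how far the number of inputs can be reduced by any method, when every product uses at most $k$ machines and every machine serves at most $k$ products.

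There are good reasons to expect an answer close to $k$. In ordinary linear algebra, $2k$ inputs taken from a Vandermonde matrix determine every matrix with $k$-sparse rows. In max-plus algebra, one $k$-sparse row can be found with $3k+1$ adaptively chosen inputs \citep{WGV22}, and each input acts on all rows at once. We show that the answer for large systems is nevertheless close to $k^2$. Different rows call for incompatible inputs, and this conflict persists throughout the identification.

Our results are listed below. They concern exact identification of $n\times n$ systems from noiseless outputs, with $k\ge3$ and $n\ge k^2$ (Assumption~\ref{ass}).
\begin{enumerate}[i)]
\item Every deterministic adaptive method needs $\Omega(k^2/\log k)$ experiments when $n\ge k^k$. For all $n\ge k^2$, it needs $\Omega(k\min\{k/\log^2k,\ \log n/\log\log n\})$ experiments (Theorem~\ref{thm:detlower}). This is the main result.
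\item Randomization does not remove the nearly quadratic cost. The bound $\Omega(k^2/\log k)$ also holds for randomized methods once $\log n\ge k^{3k}$ (Theorem~\ref{thm:randlower}). In contrast, $O(k\log k)$ experiments suffice to identify a system of known pattern, or to test a conjectured system (Theorem~\ref{thm:known}).
\item The lower bounds are nearly attained. We give deterministic methods with $O(k\log n)$ and with $O(k^2\log k)$ experiments (Theorem~\ref{thm:detupper}), and a randomized one with $O(k\log k+k\log\log n)$ experiments (Theorem~\ref{thm:randupper}).
\item Together, these bounds determine the deterministic and the randomized complexity up to powers of $\log k$, uniformly in $n$ (Corollary~\ref{cor:main}).
\end{enumerate}

Section~\ref{sec:notation} relates experiments to linear orders of the machines, and Section~\ref{sec:problem} defines the problem. Section~\ref{sec:known} treats known structure. Sections~\ref{sec:upper} and~\ref{sec:lower} give the algorithms and the lower bounds for unknown structure, and Section~\ref{sec:conclusion} lists what remains open. Appendix~A states the two outside results that we use. The longer proofs are in Appendix~B.

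\subsection{Related Work}
Input design for max-plus systems of known structure was studied by \citet{SKDB06}. Recovering one sparse row of unknown support is, up to signs, the tropical group testing problem of \citet{WGV22}. From that work we take the idea of reading an index from the difference of two outputs.

The closest combinatorial model is cascaded group testing \citep{MKB24}, where a test is an ordered list and returns the first member of one hidden set of size at most $k$. In that model $k$ adaptive tests suffice. Deterministic non-adaptive designs need $\Omega(k^2)$ tests when $n\ge k^2$, and $O(k^2\log n)$ are enough. Such designs are the suitable sets of permutations of \citet{Dus50} and \citet{Spe71}. \citet{MKJ26} showed that $k\log(k/\delta)$ random orders find the hidden set with probability at least $1-\delta$. Applied to all rows of a system, these results give $O(k^2\log n)$ deterministic and $O(k\log n)$ randomized experiments. Their quadratic lower bound concerns a single row and depends on the tests being fixed in advance. Ours holds under full adaptivity, where a single row is easy.

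Confirming a given pattern is a question about the dimension of a partially ordered set. For posets of maximum degree $k$, \citet{FK86} bounded the dimension by $O(k\log^2k)$. This was improved by \citet{SW20}, and then to $O(k\log k)$ by \citet{GMNS26}, which matches the examples of \citet{EKT91}. We use the last upper bound in our algorithms. It also shows that an argument which fixes one system and counts the experiments needed to confirm it cannot give a lower bound beyond order $k\log k$. Our proof instead builds the system in response to the experiments.

The randomized algorithm uses the technique of \citet{Bec91} and \citet{Alo91}, in which a random stage leaves only small unsolved components. The exponential gap between its dependence on $n$ and that of deterministic methods parallels a result of \citet{CKP19} in distributed computing. The passage from deterministic to randomized lower bounds is a product argument of the kind known for decision trees \citep{NRS99}.

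\section{Notation and Background}\label{sec:notation}
Bold letters denote vectors and matrices, and $[n]=\{1,\dots,n\}$. Logarithms are natural. All constants implied by $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We often use the fact that $[n]$ has at most $(en/s)^s$ subsets of size at most $s$, for $1\le s\le n$.

\subsection{Max-Plus Systems and Their Patterns}
Let $\Rmax=\mathbb R\cup\{-\infty\}$. For $\mtr G\in\Rmax^{m\times n}$ and $\vct u\in\Rmax^n$, the max-plus product is given by
\[
[\mtr G\boxplus\vct u]_i=\max_{j\in[n]}\,(G_{ij}+u_j),\qquad i\in[m].
\]
The \emph{pattern} of $\mtr G$ is $S=\{(i,j):G_{ij}\neq-\infty\}$. For any set $P$ of pairs, we write $P_i=\{j:(i,j)\in P\}$. Thus, $S_i$ is the support of row $i$. We call $\mtr G$ \emph{Boolean} if all its entries belong to $\{0,-\infty\}$. An \emph{experiment} consists of choosing $\vct u\in\Rmax^n$ and observing the whole vector $\mtr G\boxplus\vct u$.

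\subsection{Experiments and Order Queries}
\begin{definition}
Let $S$ be a pattern with no empty row. An \emph{order query} is a linear order on the columns. Its \emph{answer} in row $i$ is the highest element of $S_i$, and all rows answer simultaneously. A pair $(i,j)$ has been \emph{seen} if $j$ has been an answer in row $i$. A sequence of queries \emph{uncovers} $S$ if every pair of $S$ is seen. \fin
\end{definition}

\begin{lemma}\label{lem:sim}
Let $\mtr G$ have pattern $S$ with no empty row.
\begin{enumerate}[i)]
\item If $\mtr G$ is Boolean, the output of any experiment can be computed from one order query.
\item Suppose that the finite entries of $\mtr G$ are nonnegative. After one initial experiment, any order query can be answered with two experiments, which also give the entries of $\mtr G$ at the pairs seen. Hence, uncovering $S$ with $T$ queries identifies $\mtr G$ with $2T+1$ experiments. \fin
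\end{enumerate}
\end{lemma}
\begin{proof}
For i), sort the columns by $u_j$, breaking ties by index. If $j$ is the answer in row $i$, then the output in that row is $u_j$.

For ii), the input $\vct u=\vct 0$ reveals $\Delta=\max_{i,j}G_{ij}$. Let $\rho_j\in[n]$ be the position of column $j$ in the order, counted from the bottom. Apply the inputs $(\Delta+1)\vct\rho$ and $(\Delta+2)\vct\rho$. All finite entries lie in $[0,\Delta]$, so both maxima in row $i$ are attained at the highest $j\in S_i$. The two outputs are $G_{ij}+(\Delta+1)\rho_j$ and $G_{ij}+(\Delta+2)\rho_j$. Their difference gives $j$, and then either one gives $G_{ij}$.
\end{proof}

\begin{example}
Consider the system used as an example by \citet{TM19}:
\[
\mtr G=\begin{bmatrix}2&3&-\infty\\1&1&-\infty\\-\infty&2&6\end{bmatrix}.
\]
Here $\Delta=6$. For $\vct\rho=(3,2,1)$, the inputs $7\vct\rho$ and $8\vct\rho$ produce $(23,22,16)$ and $(26,25,18)$. The difference is $(3,3,2)$, so the answers are the columns $1,1,2$. We obtain $G_{11}=2$, $G_{21}=1$ and $G_{32}=2$. \fin
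\end{example}

\section{Problem Statement}\label{sec:problem}
Unless stated otherwise, we work with the following class of systems.
\begin{assumption}\label{ass}
The integers $k\ge3$ and $n\ge k^2$ are known. The finite entries of $\mtr G\in\Rmax^{n\times n}$ are nonnegative. Every row has between $1$ and $k$ finite entries, and every column has at most $k$.
\end{assumption}
We denote the set of patterns of these systems by $\mathcal P(n,k)$. A \emph{deterministic method} chooses each input as an arbitrary function of the earlier outputs, and finally returns a matrix. A \emph{randomized method} is a probability distribution over deterministic ones. Only experiments are counted, and computation is free.

\begin{Problem}[Structure-seeking identification]
Determine the following numbers.
\begin{enumerate}[a)]
\item $D(n,k)$, the least $T$ such that a deterministic method with at most $T$ experiments returns $\mtr G$, for every $\mtr G$ satisfying Assumption~\ref{ass}.
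\item $R(n,k)$, the least $T$ such that a randomized method with at most $T$ experiments returns $\mtr G$ with probability at least $2/3$, for every such $\mtr G$.
\end{enumerate}
\end{Problem}
Clearly, $R(n,k)\le D(n,k)$.

\begin{remark}
Nonnegativity is part of the production model, and no upper bound on the entries is assumed. Our lower bounds use Boolean systems only, so they hold even if the value of every finite entry is known and only the positions are not. They allow arbitrary inputs in $\Rmax^n$ and any reconstruction rule, including the sparsest-solution rule of \citet{TM19}.
\end{remark}

\section{Identification with Known Structure}\label{sec:known}
This section provides a baseline, together with two tools for later use. The first tool is a coupon collector estimate, as in \citet{MKJ26}.

\begin{lemma}\label{lem:random}
Fix $S\in\mathcal P(n,k)$ and query $\lceil 8k\log k\rceil$ independent, uniformly random orders. Let $E_i$ be the event that some pair in row $i$ of $S$ is not seen. Then $\Pr(E_i)\le k^{-7}$, and $E_i$ is independent of the family of all $E_{i'}$ with $S_{i'}\cap S_i=\emptyset$. \fin
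\end{lemma}
\begin{proof}
Generate each order by giving the columns independent uniform labels in $[0,1]$. Then $E_i$ depends only on the labels of the columns in $S_i$. In each query, a given element of $S_i$ is the answer with probability at least $1/k$. Hence, $\Pr(E_i)\le k(1-1/k)^{8k\log k}\le k^{-7}$.
\end{proof}

The second tool tests whether a pattern is complete.

\begin{lemma}[Checking round]\label{lem:check}
Let $K\subseteq[n]\times[n]$ have at most $k$ pairs in each row and column. There are $O(k\log k)$ orders, depending only on $K$, with the following property. For every $S\in\mathcal P(n,k)$ containing $K$, each row with $S_i\ne K_i$ gives an answer outside $K_i$ to at least one of them. \fin
\end{lemma}
\begin{proof}
Form a poset on the disjoint union of the columns and the rows, whose only strict relations are $j<i$ for $(i,j)\in K$. By Theorem~\ref{thm:dim} in Appendix~A, it is the intersection of $O(k\log k)$ linear orders. If $j\in S_i\setminus K_i$, then column $j$ and row $i$ are incomparable. Therefore, one of these orders puts $j$ above $i$, and so above all of $K_i$. The restrictions of the orders to the columns have the required property.
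\end{proof}

\begin{theorem}\label{thm:known}
Under Assumption~\ref{ass}, each of the following tasks can be done deterministically with $O(k\log k)$ experiments: i) identifying $\mtr G$ when its pattern is given; ii) deciding whether $\mtr G$ equals a given matrix $\mtr G'$ that satisfies the same assumption. \fin
\end{theorem}
\begin{proof}
A row shares a column with at most $k(k-1)$ other rows. By Lemma~\ref{lem:random} and the local lemma (Theorem~\ref{thm:lll}), some list of $\lceil8k\log k\rceil$ orders uncovers the given pattern. Lemma~\ref{lem:sim} now gives i). For ii), use such a list for the pattern $S'$ of $\mtr G'$, and reject unless every pair of $S'$ is seen with the right value. If we do not reject, then $S'\subseteq S$, and a checking round for $S'$ decides whether $S=S'$.
\end{proof}

\section{Structure-Seeking Algorithms}\label{sec:upper}
By Lemma~\ref{lem:sim}, it is enough to uncover the pattern. In this section, $K$ denotes the set of pairs seen so far.

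\subsection{Deterministic Case}
Call a column a \emph{candidate} for row $i$ if it has been strictly below the answer of that row in every query so far. Let $C_i$ be the set of candidates. It is disjoint from $K_i$, and $K_i\subseteq S_i\subseteq K_i\cup C_i$. Put $q_i=\lceil|C_i|/k\rceil$. An order \emph{serves} a row with $C_i\neq\emptyset$ if at least $q_i$ of its candidates lie above all of $K_i$. A served row either shows a new pair or loses at least $q_i$ candidates. The \emph{weight} of an order is the sum of $q_i$ over the rows that it serves.

\begin{algorithm}[ht]
\caption{Deterministic uncovering of a pattern}\label{alg:det}
\begin{algorithmic}[1]
\State Set $K_i=\emptyset$ and $C_i=[n]$ for every row $i$
\While{some $C_i$ is nonempty}
\State Query an order whose weight is at least the mean weight of a uniformly random order
\State In each row $i$, add the answer to $K_i$, and keep in $C_i$ only the columns below the answer
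\EndWhile
\State \Return $K$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:potential}
Let $m,n\ge1$ and $k\ge3$ be arbitrary. Algorithm~\ref{alg:det} uncovers any $m\times n$ pattern with between $1$ and $k$ pairs in each row, using at most $110k\log(2kmn)+1$ queries. No condition on the columns is needed. \fin
\end{lemma}

\begin{theorem}\label{thm:detupper}
For $k\ge3$ and $n\ge k^2$, we have $D(n,k)=O(k\min\{k\log k,\ \log n\})$. \fin
\end{theorem}
\begin{proof}
Lemma~\ref{lem:potential} gives the bound $O(k\log n)$. Alternatively, start from $K=\emptyset$ and perform $k$ checking rounds, updating $K$ after each one. Every incomplete row gains a pair in every round, so these $O(k^2\log k)$ queries uncover $S$.
\end{proof}

\subsection{Randomized Case}
Random orders complete most rows, and the remaining rows typically split into small subsystems that share no columns. Algorithm~\ref{alg:rand} locates these subsystems and treats them in parallel. Given a set $L$ of rows, join two columns if both lie in $K_i$ for some $i\in L$. We call the connected components of this graph \emph{groups}. They merge as $K$ grows.

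\begin{algorithm}[ht]
\caption{Randomized uncovering of a pattern}\label{alg:rand}
\begin{algorithmic}[1]
\State Query $\lceil8k\log k\rceil$ independent, uniformly random orders
\State Use a checking round to find the set $L$ of rows that were incomplete after line 1
\State Repeat $k$ times: query an order in which every group is an interval, query its reverse, and update the groups
\State Run Algorithm~\ref{alg:det} on each group and the rows of $L$ supported in it, treating all groups simultaneously by concatenating their orders
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:randupper}
Let $k\ge3$ and $n\ge k^2$. For every $S\in\mathcal P(n,k)$, Algorithm~\ref{alg:rand} uncovers $S$, and with probability at least $1-1/n$ it makes $O(k\log k+k\log\log n)$ queries. Consequently,
\[
R(n,k)=O\big(k\min\{k\log k,\ \log k+\log\log n\}\big).
\]
\fin
\end{theorem}

\section{Lower Bounds}\label{sec:lower}
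Repeating the checking round $k$ times may seem wasteful, since each round guarantees only one new pair per row. We now show that, for large $n$, it is optimal up to a factor $O(\log^2k)$.

Let $Q(n,k)$ be the least number of adaptive order queries with which a deterministic procedure can determine every pattern in $\mathcal P(n,k)$. The procedure is not required to see all the pairs. Lemma~\ref{lem:sim} gives
\begin{equation}\label{eq:DQ}
D(n,k)\ge Q(n,k).
\end{equation}
For small parameters we use a simple counting bound; compare Theorem~4 of \citet{MKJ26}.

\begin{lemma}\label{lem:trivial}
For $k\ge3$ and $n\ge k^2$, both $Q(n,k)$ and $R(n,k)$ are at least $k/2$. \fin
\end{lemma}
\begin{proof}
Take the Boolean system in which $S_1$ is a uniformly random $k$-set and $S_i=\{i\}$ for $i\ge2$. There are $\binom nk\ge(n/k)^k\ge n^{k/2}$ choices. A deterministic procedure with $T\le(k-1)/2$ queries has at most $n^T$ outcomes on them, so it succeeds with probability at most $n^{-1/2}\le1/3$. For $R$, apply Lemma~\ref{lem:sim} and average over the random choices of the method.
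\end{proof}

\subsection{Masks and Decoys}
Put $\mu=\lfloor k/2\rfloor$ and $\lambda=1+\log\mu$. Given permutations $\sigma_1,\dots,\sigma_\mu$ and $\tau_1,\dots,\tau_\gamma$ of $[n]$, define the \emph{mask} of row $i$ to be
\[
M_i=\{\sigma_1(i),\dots,\sigma_\mu(i)\},
\]
and call the columns $\tau_1(i),\dots,\tau_\gamma(i)$ its \emph{decoys}. The masks will belong to the pattern, and may be disclosed in advance. The decoys are kept secret. They are columns whose membership in the row we try to leave undecided. An order \emph{exposes} row $i$ if some decoy of that row is strictly above all of $M_i$. If a row is not exposed, its mask already hides its decoys in that query.

We say that a pair of integers $(\gamma,\Gamma)$ is \emph{admissible} if $k\ge3600$, $\Gamma\le k/600$, and
\[
\text{either}\quad \gamma=1,\ \Gamma=\lceil\lambda\rceil,\qquad\text{or}\quad\gamma=\Gamma\ge\lambda^2 .
\]
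For such a pair, set $h=\lceil n/\mu\rceil$ and $b=50\Gamma h$. Since $2n/k\le h\le6n/k$, we have
\begin{equation}\label{eq:b}
\frac{100\,\Gamma}{k}\le\frac bn\le\frac{300\,\Gamma}{k}\le\frac12 .
\end{equation}

\begin{lemma}\label{lem:expose}
Let $(\gamma,\Gamma)$ be admissible and $n\ge k^2$. Choose the $\mu+\gamma$ permutations independently and uniformly at random. With probability at least $1/2$, every linear order on the columns exposes fewer than $b$ rows. \fin
\end{lemma}
In particular, with one decoy per row, no order exposes more than a fraction $O(\log k/k)$ of the rows. The lemma covers all orders at once, so it applies to adaptively chosen queries.

\subsection{Deterministic Case}
We answer the queries by means of an adversary who maintains a pattern $P$, starting from $P_i=M_i$. A \emph{line} is a row or a column, and it is \emph{full} if it contains $k$ pairs of $P$. A pair $(i,j)$ is \emph{free} if all of the following hold:
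\begin{enumerate}[a)]
\item $(i,j)\notin P$;
\item neither row $i$ nor column $j$ is full;
\item in every query already answered, $j$ was below the answer given in row $i$.
\end{enumerate}
Inserting a free pair keeps $P$ in $\mathcal P(n,k)$ and changes none of the earlier answers.

\begin{algorithm}[ht]
\caption{Response of the adversary to one query}\label{alg:adv}
\begin{algorithmic}[1]
\For{$i=1,\dots,n$}
\If{row $i$ has a decoy $g$ such that $(i,g)$ is free and $g$ is above all of $P_i$}
\State Insert $(i,j)$ into $P$, where $j$ is the highest column for which $(i,j)$ is free
\EndIf
\EndFor
\State In each row $i$, answer with the highest element of $P_i$
\end{algorithmic}
\end{algorithm}

The decoys decide \emph{whether} a row receives a new pair, but they play no part in deciding \emph{which} pair it receives. Hence, the answers reveal little about them. On the other hand, a correct procedure cannot stop until every decoy has been inserted or lies in a full line. Filling many lines takes many queries, since each query causes fewer than $b$ insertions. Having many decoys inserted also takes many queries, since the answers must then contain enough information to name them. These two alternatives give the two terms of the next bound.

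\begin{lemma}\label{lem:adversary}
If $(\gamma,\Gamma)$ is admissible and $n\ge k^2$, then
\[
Q(n,k)\ge\frac{k}{2400\,\Gamma}\,\min\left\{k,\ \frac{\gamma\log n}{\log(k/\Gamma)}\right\}.
\]
\fin
\end{lemma}

A single decoy per row gives the best bound for very large $n$. For smaller $n$ we use many decoys, so that an insertion does not disclose which of them caused it.

\begin{theorem}\label{thm:detlower}
For $k\ge3$ and $n\ge k^2$,
\[
D(n,k)\ge Q(n,k)=\Omega\left(k\min\left\{\frac{k}{\log^2k},\ \frac{\log n}{\log\log n}\right\}\right).
\]
If $n\ge k^k$, then $D(n,k)\ge Q(n,k)=\Omega(k^2/\log k)$. \fin
\end{theorem}

\subsection{Randomized Case}
Against a randomized method, the system must be fixed before the experiments begin. We take a block diagonal system with many small, independent, random blocks. If the blocks are numerous enough, succeeding on all of them is as hard as the deterministic problem for one block.

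\begin{lemma}\label{lem:product}
Let $k\ge3$ and $\nu\ge k^2$ be integers. If $\log n\ge\nu^3$, then $R(n,k)\ge Q(\nu,k)$. \fin
\end{lemma}

\begin{theorem}\label{thm:randlower}
Let $k\ge3$. If $\log n\ge k^6$, then
\[
R(n,k)=\Omega\left(k\min\left\{\frac{k}{\log^2k},\ \frac{\log\log n}{\log\log\log n}\right\}\right).
\]
If $\log n\ge k^{3k}$, then $R(n,k)=\Omega(k^2/\log k)$. \fin
\end{theorem}
\begin{proof}
Put $\nu=\lfloor(\log n)^{1/3}\rfloor$. The two hypotheses give $\nu\ge k^2$ and $\nu\ge k^k$, respectively. Moreover, $\log\nu\ge\frac16\log\log n$ and $0<\log\log\nu\le\log\log\log n$. Apply Lemma~\ref{lem:product}, and then Theorem~\ref{thm:detlower} with $\nu$ in place of $n$.
\end{proof}

We can now summarize the dependence on both parameters.

\begin{corollary}\label{cor:main}
There are absolute constants $c_1,c_2>0$ such that, for all $k\ge3$ and $n\ge k^2$, both ratios
\[
\frac{D(n,k)}{k\min\{k,\log n\}}\qquad\text{and}\qquad\frac{R(n,k)}{k\min\{k,\log\log n\}}
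\]
lie between $c_1/\log^2k$ and $c_2\log k$. Moreover,
\[
c_1\frac{k^2}{\log k}\le\sup_{n\ge k^2}R(n,k)\le\sup_{n\ge k^2}D(n,k)\le c_2\,k^2\log k .
\]
\fin
\end{corollary}

\begin{example}
Let $n=2^k$ and $k\to\infty$. Deterministic identification takes $k^{2+o(1)}$ experiments, whereas randomized identification takes $O(k\log k)$. For $n=2^{2^k}$, both take $k^{2+o(1)}$. In either case, $O(k\log k)$ experiments suffice if the pattern is given. \fin
\end{example}

\section{Conclusion}\label{sec:conclusion}
For large max-plus systems with at most $k$ finite entries per row and column, finding the structure costs $k^{2+o(1)}$ experiments, while confirming it and measuring the entries costs $O(k\log k)$. Randomization postpones the quadratic cost from exponential to doubly exponential system sizes, but does not remove it.

Our bounds are not tight up to constant factors. A gap of order $\log^2k$ remains as $n\to\infty$. When $\log n\le k/\log^2k$, the deterministic bounds differ by a factor of order $\log\log n$, and we do not know whether Algorithm~\ref{alg:det} is optimal in that range. We have not optimized the constants, so the separations are asymptotic. Noisy outputs and identification from one trajectory of a dynamical system are not treated here.

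\section*{Appendix A: Previous Results}
The \emph{dimension} of a finite poset is the least number of linear orders whose intersection is the poset.

\begin{theorem}[\citealp{GMNS26}]\label{thm:dim}
There is an absolute constant $c_0$ such that, for every $d\ge2$, a finite poset in which each element is comparable with at most $d$ others has dimension at most $c_0\,d\log d$. \fin
\end{theorem}
This theorem enters only through Lemma~\ref{lem:check}. Using the older bound of \citet{FK86} would cost at most one more factor of $\log k$ in the upper bounds. The lower bounds use neither result.

\begin{theorem}[Local lemma, \citealp{EL75}]\label{thm:lll}
Consider finitely many events, each of probability at most $p$, and each independent of the family of all but at most $d\ge1$ of the others. If $4pd\le1$, then with positive probability none of them occurs. \fin
\end{theorem}

\section*{Appendix B: Proofs}
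\subsection*{Proof of Lemma~\ref{lem:potential}}
Define $\Phi_i=|C_i|(2k-|K_i|)$ and $\Phi=\sum_i\Phi_i$. No $\Phi_i$ ever increases. Initially $\Phi=2kmn$, and $\Phi\ge1$ as long as the algorithm runs. When it stops, $K=S$.

Fix a row with $c=|C_i|\ge1$, and write $\kappa=|K_i|$ and $q=\lceil c/k\rceil$. First, we show that serving the row decreases $\Phi_i$ by at least $kq$. If the answer is in $K_i$, then at least $q$ candidates are removed, and each contributed $2k-\kappa\ge k$. If the answer is new, then $\kappa\le k-1$ and the decrease is at least
\[
c(2k-\kappa)-(c-1)(2k-\kappa-1)=c+2k-\kappa-1\ge c+k\ge kq .
\]

Second, the row is served exactly when the $q$ highest elements of $C_i\cup K_i$ are all candidates. For a uniformly random order, this has probability
\[
\pi=\prod_{s=0}^{q-1}\frac{c-s}{c-s+\kappa}.
\]
If $c\le k$, then $q=1$ and $\pi\ge c/(2k)$, so $kq\pi\ge c/2$. If $c>k$, then $s<c/k\le c/2$ in every factor, and each factor is at least $(1+2k/c)^{-1}\ge e^{-2k/c}$. Since $q\le2c/k$, we obtain $\pi\ge e^{-4}$. In both cases,
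\[
kq\pi\ge e^{-4}c\ge\frac{\Phi_i}{2e^4k}\ge\frac{\Phi_i}{110k}.
\]
Summing over the rows shows that $k$ times the mean weight is at least $\Phi/(110k)$. By the first step, every query of the algorithm multiplies $\Phi$ by at most $1-1/(110k)$. The bound follows. \qed

\subsection*{Proof of Theorem~\ref{thm:randupper}}
\emph{Correctness.} By Lemma~\ref{lem:check}, a row gives a new answer in line~2 if and only if it was incomplete after line~1. Thus, $L$ is found exactly.

Let $i\in L$. The set $K_i$ is nonempty and always lies in a single group. Suppose that $S_i$ does not lie in a single group at the start of a repetition in line~3. Since the groups are intervals, the highest and the lowest elements of $S_i$ belong to different groups. Both are returned as answers, so $K_i$ grows. This can happen at most $k-1$ times, and groups never split. Hence, after line~3, each $S_i$ with $i\in L$ lies in one known group. The answer of such a row depends only on the order within its group. The runs in line~4 therefore do not interfere, and they uncover all rows of $L$.

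\emph{Number of queries.} Lines 1--3 use $O(k\log k)$ queries. To bound line~4, let $H$ be the graph on all the rows in which two rows are adjacent if their supports meet. A row and its neighbors number at most $k^2$. Put $s=\lceil2\log_2n\rceil$.

Suppose that the subgraph induced by $L$ has a component with at least $sk^2$ rows. Choose rows from that component one at a time, starting with any row. While fewer than $s$ have been chosen, the chosen rows and their neighbors do not cover the component. By connectivity, it contains a row at distance exactly two in $H$ from the chosen set, and we choose that row next. We obtain $s$ rows of $L$ with pairwise disjoint supports, which are connected in the graph that joins rows at distance two in $H$.

The latter graph has degree at most $k^4$, and there are at most $4^s$ rooted plane trees with $s$ vertices. Hence, there are at most $n(4k^4)^s$ sets of $s$ rows with these disjointness and connectivity properties. By Lemma~\ref{lem:random}, each is contained in $L$ with probability at most $k^{-7s}$. A large component therefore exists with probability at most
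\[
n(4/k^3)^s\le n2^{-s}\le1/n .
\]
Otherwise, every subsystem in line~4 has fewer than $sk^2$ rows and fewer than $sk^3$ columns. By Lemma~\ref{lem:potential}, that line then uses at most $110k\log(2s^2k^6)+1=O(k\log k+k\log\log n)$ queries.

Stopping the algorithm when it exceeds this budget gives a method with error probability at most $1/n\le1/3$. The bound on $R$ follows from Lemma~\ref{lem:sim}, together with $R\le D$ and Theorem~\ref{thm:detupper}. \qed

\subsection*{Proof of Lemma~\ref{lem:expose}}
There are too many orders for a direct union bound. We first replace an order that exposes many rows by a shorter description.

\emph{Witnesses.} Suppose that some order exposes a set $X$ of $b$ rows. For each $i\in X$, choose $a(i)\in[\gamma]$ such that $\tau_{a(i)}(i)$ is above all of $M_i$. Let $W=\{\tau_{a(i)}(i):i\in X\}$. Going from the top down, cut $W$ into consecutive blocks $B_0,\dots,B_\ell$, where
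\begin{equation}\label{eq:blocks}
|B_0|=\dots=|B_{\ell-1}|=h,\qquad1\le|B_\ell|\le h .
\end{equation}
Let $p(i)$ be the index of the block that contains $\tau_{a(i)}(i)$. Then
\begin{equation}\label{eq:event}
\tau_{a(i)}(i)\in B_{p(i)}\quad\text{and}\quad M_i\cap(B_0\cup\dots\cup B_{p(i)-1})=\emptyset,\qquad\text{for all }i\in X.
\end{equation}
Each element of $W$ comes from at least one row of $X$, so
\begin{equation}\label{eq:sum}
\sum_{i\in X}p(i)\ge h\,\frac{\ell(\ell-1)}2 .
\end{equation}
If $\gamma=1$, then $|W|=b$ because $\tau_1$ is injective. In this case we also have
\begin{equation}\label{eq:long}
\ell+1=b/h\ge50\lambda .
\end{equation}
Define a \emph{witness} to be a choice of disjoint blocks satisfying~\eqref{eq:blocks}, a set $X$ of $b$ rows, and maps $a:X\to[\gamma]$ and $p:X\to\{0,\dots,\ell\}$ satisfying~\eqref{eq:sum}. When $\gamma=1$, we also require~\eqref{eq:long}. It suffices to bound the probability that~\eqref{eq:event} holds for some witness.

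\emph{A fixed witness.} Reveal the values $\tau_{a(i)}(i)$ one at a time. By~\eqref{eq:b}, each falls in its prescribed block with conditional probability at most $h/(n-b)\le2h/n$.

Next, take one of the mask permutations and reveal its values on $X$ in order of nonincreasing $p(i)$. The value at $i$ must lie in an allowed set of size $n-p(i)h$, and these sets increase along the way. If the $t$ earlier values were allowed, they all lie in the current allowed set. The conditional probability of success is therefore
\[
\frac{n-p(i)h-t}{n-t}\le1-\frac{p(i)h}{n}\le e^{-p(i)/\mu}.
\]
All the permutations are independent. Using~\eqref{eq:sum}, we find that~\eqref{eq:event} has probability at most
\begin{equation}\label{eq:prob}
\prod_{i\in X}\frac{2h}{n}e^{-p(i)}\le e^{-h\ell(\ell-1)/4}\prod_{i\in X}\frac{2h}{n}e^{-p(i)/2}.
\end{equation}

\emph{The union bound.} Fix the blocks. There are at most $(en/b)^b$ choices of $X$ and $\gamma^b$ choices of $a$, and $\sum_{p\ge0}e^{-p/2}<3$. Hence, the sum of the last product in~\eqref{eq:prob} over $X$, $a$ and $p$ is at most
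\[
\left(\frac{6e\gamma h}{b}\right)^b\le\left(\frac{6e}{50}\right)^b\le e^{-b}.
\]
Each block can be chosen in at most $(en/h)^h\le e^{\lambda h}$ ways. The total probability is thus at most
\[
e^{-b}\sum_\ell e^{h\varphi(\ell)}e^{-h\ell},\qquad\text{where}\quad\varphi(\ell)=\lambda+\Big(\lambda+\frac54\Big)\ell-\frac{\ell^2}4 .
\]
Note that $\sum_{\ell\ge0}e^{-h\ell}\le2$, and that $\lambda\ge4$ because $k\ge3600$. There are two cases.
\begin{enumerate}[i)]
\item If $\gamma=\Gamma\ge\lambda^2$, we use $\varphi(\ell)\le\lambda+(\lambda+\frac54)^2\le2\lambda^2$ and $b\ge50\lambda^2h$. The probability is at most $2e^{-48\lambda^2h}$.
\item If $\gamma=1$, then~\eqref{eq:long} gives $\ell\ge49\lambda$, and so $\varphi(\ell)<0$. The probability is at most $2e^{-b}$.
\end{enumerate}
Both bounds are smaller than $1/2$. \qed

\subsection*{Proof of Lemma~\ref{lem:adversary}}
By Lemma~\ref{lem:expose} and averaging, we can fix $\sigma_1,\dots,\sigma_\mu$ so that, for at least half of the $(n!)^\gamma$ tuples $\tau=(\tau_1,\dots,\tau_\gamma)$, every order exposes fewer than $b$ rows. Call these tuples \emph{good}. The initial pattern $P_i=M_i$ has no empty row and at most $\mu$ pairs in each line, so it belongs to $\mathcal P(n,k)$.

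Fix a correct deterministic procedure that makes exactly $T=Q(n,k)$ queries, adding redundant ones if necessary. If $bT>kn/8$, then~\eqref{eq:b} gives $T>k^2/(2400\Gamma)$ and we are done. Assume from now on that
\begin{equation}\label{eq:short}
bT\le kn/8 .
\end{equation}
For each good $\tau$, run the procedure against Algorithm~\ref{alg:adv}, and let $P^\tau$ be the final pattern. It belongs to $\mathcal P(n,k)$ and agrees with all the answers given. No pair is free at the end. Otherwise, adding that pair to $P^\tau$ would give a second pattern in $\mathcal P(n,k)$ with the same answers, contradicting correctness.

\emph{Step 1: every pair $(i,\tau_a(i))$ belongs to $P^\tau$ or lies in a line that is full at the end.}
Suppose that this fails for a pair $(i,g)$, where $g=\tau_a(i)$. Since $P$ only grows, conditions a) and b) in the definition of a free pair hold throughout the run. We prove condition c) by induction on the queries. It is vacuous at the start. Assume that it holds before a query, so that $(i,g)$ is free when row $i$ is processed.

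If $g$ is not above all of $P_i$, then it is below the answer, because $g\notin P_i$. If $g$ is above all of $P_i$, the adversary inserts the highest column $j$ for which $(i,j)$ is free. We have $j\ne g$, since $(i,g)$ is never inserted. Hence, $j$ is above $g$, and again $g$ is below the answer. Thus, $(i,g)$ is free at the end, a contradiction.

\emph{Step 2: at least $\gamma n/2$ indices $(a,i)\in[\gamma]\times[n]$ satisfy $\tau_a(i)\in P^\tau_i$.}
Let $X_t$ be the set of rows that receive a pair during query $t$. Since $P_i\supseteq M_i$, every row of $X_t$ is exposed by that query. As $\tau$ is good, $|X_t|<b$, and there are at most $bT$ insertions in total.

A line becomes full only after at least $k-\mu\ge k/2$ insertions. Hence, there are at most $2bT/k$ full rows and at most $2bT/k$ full columns. By~\eqref{eq:short}, there are at most $n/2$ full lines. Since each $\tau_a$ is a permutation, any given line contains the pair $(i,\tau_a(i))$ for exactly $\gamma$ indices $(a,i)$. The full lines therefore account for at most $\gamma n/2$ indices, and Step~1 applies to the rest.

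\emph{Step 3: there are few possible final patterns.}
We claim that the sequence $(X_1,\dots,X_T)$ determines the whole run, without knowledge of $\tau$. Indeed, the initial pattern is fixed, and each query is determined by the earlier answers. The set $X_t$ tells us in which rows an insertion takes place. The inserted pair is the highest free pair of its row, and this depends only on the current pattern, the queries and the earlier answers. This proves the claim by induction. Consequently, as $\tau$ ranges over the good tuples, $P^\tau$ takes at most $(en/b)^{bT}$ values.

\emph{Step 4: counting the good tuples.}
Fix one value $P$ of the final pattern. A good tuple with $P^\tau=P$ is specified by the set $Z=\{(a,i):\tau_a(i)\in P_i\}$ and by its values. There are at most $k$ choices for each value indexed by $Z$, and at most $n$ for each other value. Step~2 gives $|Z|\ge\gamma n/2$. Since $k\le n$, the number of such tuples is at most $2^{\gamma n}(kn)^{\gamma n/2}$. Combining this with Step~3 and $n!\ge(n/e)^n$, we obtain
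\[
\frac12\left(\frac ne\right)^{\gamma n}\le\left(\frac{en}{b}\right)^{bT}(4kn)^{\gamma n/2}.
\]
Because $\gamma n/2\ge1$ and $8e^2<60$, it follows that
\[
\left(\frac{en}{b}\right)^{bT}\ge\left(\frac{n}{60k}\right)^{\gamma n/2}\ge n^{\gamma n/8}.
\]
The last inequality uses $k\le\sqrt n$ and $60\le\sqrt k\le n^{1/4}$. Finally, \eqref{eq:b} gives $n/b\ge k/(300\Gamma)$ and $en/b\le k/\Gamma$. Taking logarithms yields
\[
T\ge\frac{\gamma n\log n}{8b\log(en/b)}\ge\frac{k}{2400\,\Gamma}\cdot\frac{\gamma\log n}{\log(k/\Gamma)},
\]
as required. \qed

\subsection*{Proof of Theorem~\ref{thm:detlower}}
By~\eqref{eq:DQ}, we only need to bound $Q$. Put
\[
w=\min\left\{\frac k{\log^2k},\ \frac{\log n}{\log\log n}\right\},\qquad r=\min\left\{\frac k{\lambda^2},\ \log n\right\}.
\]
Since $1\le\lambda\le2\log k$ and $\log\log n\ge1/2$, we have $w\le4r$. If $r<1200$, then Lemma~\ref{lem:trivial} gives $Q(n,k)\ge k/2=\Omega(kw)$.

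Suppose that $r\ge1200$. Then $k\ge1200\lambda^2\ge1200$, which implies $\lambda\ge4$ and hence $k\ge3600$. Choose $\gamma=\Gamma=\lceil k/r\rceil$. This pair is admissible, because
\[
\lambda^2\le k/r\le\Gamma\le2k/r\le k/600 .
\]
We also have $\log(k/\Gamma)\le\log r\le\log\log n$. Lemma~\ref{lem:adversary} now gives
\[
Q(n,k)\ge\min\left\{\frac{kr}{4800},\ \frac{k\log n}{2400\log\log n}\right\}=\Omega(kw).
\]

Now let $n\ge k^k$. If $k$ exceeds a suitable absolute constant, then $(\gamma,\Gamma)=(1,\lceil\lambda\rceil)$ is admissible. Since $\log n/\log(k/\Gamma)\ge k$, Lemma~\ref{lem:adversary} gives $Q(n,k)\ge k^2/(2400\lceil\lambda\rceil)$. Lemma~\ref{lem:trivial} covers the finitely many remaining values of $k$. \qed

\subsection*{Proof of Lemma~\ref{lem:product}}
Let $\mathcal F=\mathcal P(\nu,k)$ and $N=|\mathcal F|$. Then $\nu N\le\nu2^{\nu^2}\le e^{\nu^3}\le n$. We identify an element of $\mathcal F^N$ with the block diagonal pattern formed by its $N$ blocks, completed by the pairs $(i,i)$ for $\nu N<i\le n$. All these patterns belong to $\mathcal P(n,k)$.

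For a family $\mathcal E$ of patterns, let $V_t(\mathcal E)$ be the largest number of its members that one deterministic procedure with $t$ order queries returns correctly. Then $V_0(\mathcal E)$ is $1$ if $\mathcal E$ is nonempty and $0$ otherwise, and
\[
V_t(\mathcal E)=\max_{\prec}\sum_yV_{t-1}(\mathcal E^{\prec,y}).
\]
Here $\mathcal E^{\prec,y}$ consists of the members that give the answer vector $y$ to the order $\prec$. We claim that, for all $\mathcal E_1,\dots,\mathcal E_N\subseteq\mathcal F$,
\begin{equation}\label{eq:product}
V_t(\mathcal E_1\times\dots\times\mathcal E_N)\le\prod_{a=1}^NV_t(\mathcal E_a).
\end{equation}
This is clear for $t=0$. For $t\ge1$, an optimal first query induces an order $\prec_a$ on the columns of each block $a$. The patterns with answers $y_1,\dots,y_N$ in the blocks form the product of the families $\mathcal E_a^{\prec_a,y_a}$. By induction, the left side of~\eqref{eq:product} is at most
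\[
\sum_{y_1,\dots,y_N}\prod_{a=1}^NV_{t-1}(\mathcal E_a^{\prec_a,y_a})=\prod_{a=1}^N\sum_yV_{t-1}(\mathcal E_a^{\prec_a,y})\le\prod_{a=1}^NV_t(\mathcal E_a).
\]

If $T<Q(\nu,k)$, then $V_T(\mathcal F)\le N-1$. By~\eqref{eq:product} and Lemma~\ref{lem:sim}, a deterministic method with $T$ experiments is correct on at most a fraction $(1-1/N)^N\le1/e$ of the Boolean systems with pattern in $\mathcal F^N$. By averaging, a randomized method with $T$ experiments succeeds with probability at most $1/e<2/3$ on one of these systems. \qed

\subsection*{Proof of Corollary~\ref{cor:main}}
The upper bounds follow from Theorems~\ref{thm:detupper} and~\ref{thm:randupper}, since $\log k\ge1$ and $\log\log n\ge1/2$. For the lower bounds, observe that every $x>1$ satisfies
\[
\min\left\{\frac k{\log^2k},\ \frac x{\log x}\right\}\ge\frac{\min\{k,x\}}{\log^2k}.
\]
For $x\le k$, this follows from $\log x\le\log k$. For $x>k$, it holds because $x/\log x$ increases on $[e,\infty)$. Apply this inequality to Theorem~\ref{thm:detlower} with $x=\log n$. When $\log n\ge k^6$, apply it to Theorem~\ref{thm:randlower} with $x=\log\log n$. When $\log n<k^6$, we have $\log\log n<6\log k$, and the bound on $R$ follows from Lemma~\ref{lem:trivial}. The statement about the suprema follows from Theorem~\ref{thm:detupper} and the second part of Theorem~\ref{thm:randlower}. \qed

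\end{document}
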